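\documentclass[onecolumn,12pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vecp}{\boldsymbol{p}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\rate}{\mathsf{I}}
\newcommand{\capa}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}

\title{Polar Coding Without Guard Bands for\\ Prefix-Free Modulators and Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prefix-free modulator shapes a channel input at little loss of mutual information. However, one wrong symbol can shift all later bits, so error correction is normally not placed in front of it. We show that an ordinary polar code can be placed there. We consider finite-state channels that answer each input bit with a string of bounded, possibly zero, length and whose state chain is irreducible and aperiodic. The receiver sees only the concatenated output of a codeword. We prove that polar codes of length $N$, with suitable frozen bits and no markers or guard bands, achieve the uniform-input information rate. For any $\beta<1/2$ and $\delta>0$, the average error probability is at most $2^{-N^\beta}$ with $\mathcal{O}(N^{1+\beta+\delta})$ decoding operations. With $\mathcal{O}(N^4)$ operations, the scaling bounds known for memoryless channels carry over: for small $\beta$, the rate gap is at most $N^{-0.21}$. Followed by Geometric Huffman Coding on long blocks, these codes approach the capacity of every discrete memoryless channel, also in the presence of deletions and bounded insertions.
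\end{abstract}

\section{Introduction}

The capacity achieving probability mass function (PMF) of a channel is often not uniform. A simple way to produce a non-uniform input is to parse a bit stream with a full prefix-free code and to send one symbol per codeword \cite{KP}. B\"ocherer and Mathar \cite{BM} showed that their Geometric Huffman Coding (\textsc{Ghc}), applied to blocks of $k$ symbols, comes within $1/k$ bit of the capacity of any discrete memoryless channel (DMC). This is a statement about mutual information. For reliable transmission an error correcting code is needed, and its natural place is in front of the modulator. But if the receiver confuses two symbols whose codewords differ in length, it no longer knows which code bits belong to which output symbol. The code thus faces insertions and deletions at a constant rate. We address two questions. Can a standard code with an efficient decoder reach the mutual information through such a modulator? If so, how much does the lost synchronization cost in error probability and block length?

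In the shaping literature, this order of code and modulator is avoided because of error propagation, see \cite[Sec.~I]{Cho}. Instead, the order is reversed \cite{BM2,PAS}, fixed-length matchers are used \cite{CCDM}, or shaping is built into the code \cite{HY}. Several such schemes achieve the capacity of DMCs \cite{MHU2}. For memoryless channels, polar codes \cite{Arikan} of length $N$ have error probability $2^{-N^\beta}$ for any $\beta<1/2$ \cite{AT}, and their rate gap decays polynomially in $N$ \cite{MHU,WD}. The bound on the error probability was extended to synchronous channels with memory in \cite{ST,ShT}, and a modified construction for hidden Markov noise has a polynomial gap \cite{GNS}. For the deletion channel, Tal, Pfister, Fazeli, and Vardy \cite{TPFV} proved weak polarization of the standard transform, which does not bound the block error probability. To obtain a coding theorem, they inserted guard bands of zeros into the codeword. This gives every $\beta<1/3$ with roughly $N^{1+3\beta}$ decoding operations. Guard bands also handle insertions \cite{PT}, and they give every $\beta<1/2$ with $\mathcal{O}(N^4)$ operations \cite{ArT}. Concatenated codes with buffers are another way to capacity \cite{PLW}. We know of no coding theorem for unmodified polar codes at a constant rate of synchronization errors.

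In this work, we prove such a theorem. It covers all finite-state channels that emit a string of bounded length per input bit and have an irreducible and aperiodic state chain. Examples are the deletion channel, and a DMC behind a prefix-free modulator whose codeword lengths have greatest common divisor one. We show that Ar{\i}kan's codes achieve the uniform-input information rate with error probability $2^{-N^\beta}$ for every $\beta<1/2$. Under successive cancellation (SC) decoding, we obtain the same tradeoff between $\beta$ and the rate gap that \cite{WD} gives for memoryless channels. In particular, any scaling exponent above $3$ that holds uniformly for memoryless channels carries over. A second decoder needs only $\mathcal{O}(N^{1+\beta+\delta})$ operations and has a larger, but still polynomially small, gap. Together with \textsc{Ghc}, this turns the result of \cite{BM} into a coding theorem and extends it to channels with deletions and bounded insertions. Throughout, the channel and the modulator are fixed as $N$ grows, error probabilities are averaged over the messages, and complexity is counted in arithmetic operations. We prove that good frozen positions and values exist and do not study the cost of finding them.

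Section~\ref{sec:polar} states the polarization result and the two decoders. We treat DMCs in Section~\ref{sec:dmc} and channels with insertions and deletions in Section~\ref{sec:ids}. The main proofs are in the appendix.

\section{Polar Coding Without Guard Bands}
\label{sec:polar}

A \emph{string channel} has a finite set of states, a finite output alphabet, and transition probabilities $W(s',y|s,x)$. In state $s$, it reads a bit $x$, emits a possibly empty string $y$ of length at most $L$, and moves to state $s'$. For the input $X^N=(X_1,\dotsc,X_N)$, the receiver sees only the concatenation $Y$ of the $N$ strings. We call the channel \emph{regular} if, for independent equiprobable input bits, the states form an irreducible and aperiodic Markov chain. Denote its stationary PMF by $\pi$, and let $\psi=1/\min_s\pi(s)$. Unless stated otherwise, the input bits are independent and equiprobable and the initial state has PMF $\pi$. Logarithms are to base two, and $N=2^n$. The information rate is
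\begin{align}
\rate=\lim_{n\to\infty}\frac{I(X^N;Y)}{N}.
\end{align}
The limit exists, see Appendix~\ref{app:known}.

The polar transform $G$ of \cite{Arikan} is the identity on one bit. If the two halves of $x$ have transforms $v'$ and $v''$, then $u=G(x)$ is given by
\begin{align}
u_{2j-1}=v'_j\oplus v''_j,\qquad u_{2j}=v''_j.\label{eq:transform}
\end{align}
A polar code puts data on the bits $u_i$ with $i$ in a set $\mathcal{A}$, freezes the other bits to values known to the receiver, and sends $G^{-1}(u)$. Encoding takes $\mathcal{O}(N\log N)$ operations. Let $U=G(X^N)$, and let $P_e(i)$ be the least error probability with which $U_i$ can be guessed from $U^{i-1}$ and $Y$.

We take the speed of polarization for memoryless channels as given. Call $\mu>3$ \emph{valid} if for each $\delta>0$ there is a $c$ with the following property. For every binary memoryless symmetric (BMS) channel and every $r$, at most a fraction $c2^{-r/\mu}$ of the $2^r$ channels synthesized by $r$ polarization steps have a Bhattacharyya parameter in $[\delta,1-\delta]$. The proof of \cite[Theorem~2]{MHU} provides a bounded function of the Bhattacharyya parameter, bounded away from zero on each $[\delta,1-\delta]$, whose mean shrinks by at least the factor $2^{-1/4.714}$ in each step. By Markov's inequality, $\mu=4.714$ is valid. We fix any valid $\mu$ and define, for $0<\beta<1/2$,
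\begin{align}
\rho^*(\beta)=\min_{2\beta\leq\gamma\leq1}\Bigl[\frac{1-\gamma}{\mu}+\gamma\bigl(1-h_2(\beta/\gamma)\bigr)\Bigr]\label{eq:rho}
\end{align}
where $h_2$ is the binary entropy function. This is the tradeoff of \cite{WD}. The function $\rho^*$ is continuous and positive, and since $\gamma h_2(\beta/\gamma)\leq h_2(\beta)$,
\begin{align}
\frac1\mu-h_2(\beta)\leq\rho^*(\beta)\leq\frac{1-2\beta}{\mu}.\label{eq:rhobounds}
\end{align}
Thus $\rho^*(\beta)>0.21$ for $\mu=4.714$ and small $\beta$.

\begin{proposition}\label{prop:main}
Consider a regular string channel, and let $0<\beta<1/2$ and $0<\rho<\rho^*(\beta)$. For all large $N$, at least $(\rate-N^{-\rho})N$ indices $i$ satisfy
\begin{align}
P_e(i)\leq2^{-N^\beta}.
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendices~\ref{app:known} to~\ref{app:main}.
\end{IEEEproof}
The fraction $\rate$ is best possible, because $\sum_iH(U_i|U^{i-1},Y)=(1-\rate+o(1))N$.

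As an illustration, take the code $\{0,10,110,111\}$ from the example in \cite{BM} and map its words to the inputs $1,2,3,4$ of a DMC. The bits $0\,10\,110\,0$ are sent as $1,2,3,1$. If the first symbol is mistaken for $3$, demodulation gives $110\,10\,110\,0$, and every later bit is displaced by two positions. Modulator and DMC together form a regular string channel with $L=1$. Its states are the unfinished words: the empty word, $1$, and $11$. It emits one noisy symbol when a codeword is completed and nothing otherwise.

We now turn Proposition~\ref{prop:main} into a coding theorem. The SC decoder guesses the data bits one by one, using the optimal rule and its own earlier decisions.

\begin{proposition}\label{prop:sc}
Under the assumptions of Proposition~\ref{prop:main}, there is for all large $N$ a set $\mathcal{A}$ of at least $(\rate-N^{-\rho})N$ indices with the following property. For any initial state, the error probability of SC decoding, averaged over data and frozen bits, is at most $2^{-N^\beta}$. Decoding takes $\mathcal{O}(N^4)$ operations.
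\end{proposition}
\begin{IEEEproof}
Choose $\beta_1\in(\beta,1/2)$ with $\rho<\rho^*(\beta_1)$, and let $\mathcal{A}$ be the set that Proposition~\ref{prop:main} gives for $\beta_1$. The first wrong decision is made with a correct past, and fixing the initial state increases a probability by at most the factor $\psi$. The error probability is therefore at most $\psi N2^{-N^{\beta_1}}\leq2^{-N^\beta}$.

The likelihoods are computed by the trellis recursion of \cite{TPFV}. Consider a block of $B$ input bits that occurs in the recursion \eqref{eq:transform}. For a prefix $v$ of its transform, define a matrix as follows. The entry in row $(q,s)$ and column $(q',s')$ is the probability that, starting in state $s$, the transform begins with $v$, the block emits $Y_{q+1}\dotsm Y_{q'}$, and the final state is $s'$. By \eqref{eq:transform}, this matrix is a product, or a sum of two products, of matrices of the two halves. During decoding, each of the $N/B$ blocks needs $\mathcal{O}(B)$ products. The matrices have order $\mathcal{O}(N)$ and bandwidth $\mathcal{O}(B)$, so a product costs $\mathcal{O}(NB^2)$. Summing over $B=1,2,4,\dotsc,N$ gives $\mathcal{O}(N^4)$.
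\end{IEEEproof}
In particular, some fixed choice of the frozen bits meets the error bound.

\subsection{Decoding by Mixing}

The proof of Proposition~\ref{prop:main} analyzes a suboptimal rule, which also gives a faster decoder. At \emph{level} $b$, we cut the input into $M=N/B$ blocks of $B=2^b$ bits. Let $V_a$ be the transform of block $a$, with bits $V_{a,j}$ and prefixes $V_a^j$. Let $O_a$ consist of the state before the block, the output of the block, and the state after it. All pairs $(V_a,O_a)$ have the same distribution, and $(V,O)$ denotes a generic pair. By induction on \eqref{eq:transform},
\begin{align}
(U_{(j-1)M+1},\dotsc,U_{jM})=G(V_{1,j},\dotsc,V_{M,j}).\label{eq:outer}
\end{align}
When the decoder reaches these bits, it knows $V_a^{j-1}$ for every $a$. It does not know $O_a$.

A \emph{hypothesis} $\theta=(s,q,q',s')$ consists of two states and two positions $0\leq q\leq q'\leq|Y|$ such that $o(\theta)=(s,Y_{q+1}\dotsm Y_{q'},s')$ is a possible value of $O$. In particular, $q'-q\leq LB$. Its \emph{score} for a word $v$ of length $j$ is
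\begin{align}
\lambda_\theta(v)=2^j\Pr\bigl(V^j=v\bigm|O=o(\theta)\bigr).
\end{align}
The \emph{mixture rule} guesses $V_{a,j}$ as the bit $x$ that maximizes
\begin{align}
\sum_\theta\lambda_\theta(V_a^{j-1}x).\label{eq:rule}
\end{align}
The rule does not use the position of the block. The known bits $V_a^{j-1}$ single out the right part of $Y$. They play the role of the watermark in \cite{DM}, but they are already part of the polar code.

Algorithm~\ref{alg:mix} saves work by searching only close to where the preceding $D$ blocks were found. The parameters $b$, $d$, $D$ and the min-sum rule are specified in the appendix.

\begin{algorithm}[t]
\caption{Decoding by mixing}
\label{alg:mix}
\begin{algorithmic}[1]
\For{$j=1,\dotsc,B$}
\For{$a=1,\dotsc,M$}
\State $\bar q\leftarrow0$ if $a\leq D$, else $\bar q\leftarrow$ a median of $\hat q_{a-D},\dotsc,\hat q_{a-1}$
\State $\Theta\leftarrow$ all hypotheses with $|q-\bar q|\leq(D+2d+1)LB$
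\State guess $V_{a,j}$ by \eqref{eq:rule}, summing over $\Theta$
\State $\hat q_a\leftarrow$ the position $q$ of a $\theta\in\Theta$ with largest $\lambda_\theta(V_a^{j-1})$, or $0$ if $\Theta=\emptyset$
\EndFor
\State decide the data bits in \eqref{eq:outer} successively from the guesses by the min-sum rule
\State recompute $V_{1,j},\dotsc,V_{M,j}$ from the decided and frozen bits
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fast}
Consider a regular string channel, and let $0<\beta<1/2$ and $\delta>0$. There is a $\rho>0$ for which the conclusion of Proposition~\ref{prop:sc} holds with Algorithm~\ref{alg:mix} as the decoder and with $\mathcal{O}(N^{1+\beta+\delta})$ operations.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:fast}.
\end{IEEEproof}

\section{Discrete Memoryless Channel}
\label{sec:dmc}

A \emph{modulator} is a finite full prefix-free code with at least two codewords, together with a map from codewords to channel input symbols. For equiprobable bits, it generates a PMF $\vecp$ and consumes on average $\bar\ell$ bits per symbol. We call it \emph{aperiodic} if the codeword lengths have greatest common divisor one. This does not restrict $\vecp$. A full code has at least two longest codewords. If we replace one of them by its two extensions and map both to the old symbol, then $\vecp$ is unchanged and two consecutive lengths occur.

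The next lemma is stated so that it also covers Section~\ref{sec:ids}.

\begin{lemma}\label{lem:cascade}
Suppose a channel replaces each input symbol independently by a random string of bounded length, and $w$ different lengths are possible. Let $\mi(\vecp)$ be the mutual information between one symbol and its string. An aperiodic modulator followed by this channel is a regular string channel with
\begin{align}
\rate\geq\frac{\mi(\vecp)-\log w}{\bar\ell}.
\end{align}
\end{lemma}
\begin{IEEEproof}
The states are the inner nodes of the code tree. They all communicate with the root, and the return times to the root are the codeword lengths. The channel is therefore regular.

Let the input continue beyond $N$ bits. Fix $\delta\in(0,1)$ and let $m=\lfloor(1-\delta)N/\bar\ell\rfloor$. Let $A^m$ be the first $m$ symbols produced after the first visit to the root, and let $Y'^m$ be the list of their output strings. Then $I(A^m;Y'^m)=m\mi(\vecp)$. With probability tending to one, these symbols are completed within $N$ bits. Let $\Gamma$ consist of the indicator of this event, the length of the output up to the first visit to the root, and the lengths of the $m$ strings. Then $H(\Gamma)\leq m\log w+\mathcal{O}(1)$.

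On this event, the initial state $S_0$ and $X^N$ determine $A^m$, and $(Y,\Gamma)$ determines $Y'^m$. Both $A^m$ and $Y'^m$ take $2^{\mathcal{O}(N)}$ values, so $H(A^m|S_0,X^N)$ and $H(Y'^m|Y,\Gamma)$ are $o(N)$. Hence
\begin{align}
m\mi(\vecp)\leq I(X^N;Y)+m\log w+o(N).
\end{align}
We divide by $N$, and let first $N\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

For a DMC, $w=1$. The number of symbols produced by the modulator depends on the data. To obtain an ordinary block code, we announce this number once in a header and pad at the end. Nothing is inserted into the codeword.

\begin{proposition}\label{prop:dmc}
Consider a DMC and an aperiodic modulator with $\mi(\vecp)>0$. Let $0<\beta<1/2$ and $0<\rho<\rho^*(\beta)$. For all large $N$, some polar code of length $N$ followed by the modulator, with header and padding, is a block code whose rate is at least
\begin{align}
\mi(\vecp)-\mathcal{O}(N^{-\rho})
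\end{align}
bits per channel use and whose error probability under SC decoding is at most $2^{-N^\beta}$.
\end{proposition}
\begin{IEEEproof}
Choose $\beta_1\in(\beta,1/2)$ with $\rho<\rho^*(\beta_1)$. By Proposition~\ref{prop:sc} and Lemma~\ref{lem:cascade}, we can send $(\mi(\vecp)/\bar\ell-N^{-\rho})N$ data bits with error probability at most $2^{-N^{\beta_1}}$, averaged over the frozen bits. An unfinished last word of the prefix-free code is not sent. We reserve
\begin{align}
m_{\max}=\bigl\lceil N/\bar\ell+N^{(1+\beta_1)/2}\bigr\rceil\label{eq:mmax}
\end{align}
channel uses for the modulator and count it as an error if more are needed. With random frozen bits the code bits are independent and equiprobable, so by Hoeffding's inequality this has probability $2^{-\Omega(N^{\beta_1})}$.

Since $\mi(\vecp)>0$, there are two input symbols with different output PMFs. We use them to repeat each of the $\mathcal{O}(n)$ header bits $\lceil N^{\beta_1}\rceil$ times. The header is then misread with probability $2^{-\Omega(N^{\beta_1})}$. The three error probabilities sum to at most $2^{-N^\beta}$, and we fix frozen bits that do at least as well as the average. The total length is $N/\bar\ell+\mathcal{O}(N^{(1+\beta_1)/2})$, and $\rho<(1-\beta_1)/2$ by \eqref{eq:rhobounds}. This gives the stated rate.
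\end{IEEEproof}

We now use the following result of \cite[Secs.~II and~III]{BM}. If $\vecp^*$ achieves the capacity of a DMC, then the dyadic PMF $\textsc{Ghc}(\vecp^*)$ has mutual information at most one bit below capacity. We apply it to blocks of $k$ uses of a DMC with capacity $\capa>1/k$, and make the modulator aperiodic if necessary. Proposition~\ref{prop:dmc} then gives the rate
\begin{align}
\capa-\frac1k-\mathcal{O}(N^{-\rho})
\end{align}
where the constant depends on $k$. A polar code followed by \textsc{Ghc} thus achieves every rate below capacity.

\section{Channel with Insertions and Deletions}
\label{sec:ids}

Consider now a channel with finite alphabets that replaces each input symbol independently by a random string of length at most $L$. This includes deletions, substitutions, and bounded insertions. As usual, the receiver sees the concatenated output of one codeword. For binary input, this is a regular string channel with one state, and Propositions~\ref{prop:main} to~\ref{prop:fast} apply directly. In particular, for uniform input, the guard bands of \cite{TPFV,ArT} are not needed on the deletion channel.

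Uniform input does not achieve capacity in general, but a modulator closes the gap. Let $\capa_k$ be the capacity of the DMC that maps $k$ input symbols to their concatenated output. The capacity of the channel is $\capa=\lim_k\capa_k/k$ \cite{Dobrushin}. Revealing a boundary can only help the receiver, so $\capa_k$ is subadditive and $\capa_k\geq k\capa$.

\begin{proposition}\label{prop:ids}
Fix $k$ with $k\capa>1$, and let $0<\beta<1/2$ and $0<\rho<\rho^*(\beta)$. Take an aperiodic modulator for $\textsc{Ghc}(\vecp^*)$, where $\vecp^*$ achieves $\capa_k$. For all large $N$, some polar code of length $N$ followed by this modulator has error probability at most $2^{-N^\beta}$ under SC decoding and rate at least
\begin{align}
\capa-\frac{1+\log(kL+1)}{k}-\mathcal{O}(N^{-\rho}).
\end{align}
Here transmission stops after at most $km_{\max}$ channel uses, with $m_{\max}$ as in \eqref{eq:mmax}, and the rate refers to this maximum.
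\end{proposition}
\begin{IEEEproof}
By the result of \cite{BM} quoted above, $\vecp=\textsc{Ghc}(\vecp^*)$ has $\mi(\vecp)\geq k\capa-1$. Lemma~\ref{lem:cascade} applies with $w\leq kL+1$. The rest is the proof of Proposition~\ref{prop:dmc} without header and padding.
\end{IEEEproof}
In Propositions~\ref{prop:dmc} and~\ref{prop:ids}, we may use Proposition~\ref{prop:fast} in place of Proposition~\ref{prop:sc}. For any $\delta>0$, decoding then takes $\mathcal{O}(N^{1+\beta+\delta})$ operations, with some smaller $\rho>0$.

\appendix

We consider a fixed regular string channel and assume $\rate>0$, since otherwise there is nothing to prove. The letter $c$ denotes constants that may change from line to line and do not depend on $N$, $b$, or $\epsilon$. We often use the following Markov property.
\begin{itemize}
\item[(M)] Given the state at some time, the past and the future are independent. Consequently, the conditional distribution of either one given the other is at most $\psi$ times its unconditional distribution.
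\end{itemize}

\subsection{Known Block Boundaries}
\label{app:known}

At level $b$, let $H_b(j)=H(V_j|V^{j-1},O)$. These numbers sum to $H(X^B|O)$. Revealing the state and the output position in the middle of a block can only lower this entropy. By (M), $H(X^B|O)/B$ is therefore nondecreasing in $b$. Since $O$ differs from the output of the block only by two states, the limit $\rate$ exists and
\begin{align}
\frac1B\sum_jH_b(j)\leq1-\rate.\label{eq:mean}
\end{align}
Charging for revealed boundaries by their entropy is an idea used in \cite{ST,TPFV}. We combine it with a potential function in the manner of \cite{MHU}.

\begin{lemma}\label{lem:known}
For every $\eta>0$ there is a $c$ such that, for all $b$ and all $\epsilon\in(0,1)$, the fraction of indices $j$ with $H_b(j)\leq\epsilon$ is at least $\rate-c\,\epsilon^{-1}B^{\eta-1/\mu}$.
\end{lemma}
\begin{IEEEproof}
For a bit with side information, let $p$ be its posterior probability. Its Bhattacharyya parameter is $Z=\E[2\sqrt{p(1-p)}]$, and its conditional entropy satisfies $Z^2\leq H\leq Z$. The channel that adds this bit to its input and also outputs the side information is a BMS channel. It has the same $Z$, and the same holds after any polarization steps on independent copies. We use the potential
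\begin{align}
\varphi(z)=\min\{z,1-z\}^{2/3},\qquad|\varphi(z)-\varphi(z')|\leq|z-z'|^{2/3}.
\end{align}

\emph{Step 1: independent copies.} Let $Z_0,Z_1,\dotsc$ be the parameters along a uniformly random sequence of polarization steps of a BMS channel. We claim that
\begin{align}
\E\varphi(Z_r)\leq c_02^{-r/\mu}\varphi(Z_0)\label{eq:contract}
\end{align}
where $c_0$ depends neither on the channel nor on $r$.

One successor of $z$ is $z^2$, and the other lies in $[z\sqrt{2-z^2},\,2z-z^2]$, see \cite{MHU}. Hence $\zeta=\min\{z,1-z\}$ becomes at most $2\zeta$ for one successor and at most $4\zeta^2$ for the other. If $\zeta<\delta$, the mean of $\varphi$ is thus multiplied by at most $\alpha=(2^{2/3}+(4\delta)^{2/3})/2$. Since $\mu>3$, we can fix $\delta$ so that $\alpha<2^{-1/\mu}$. Because $\mu$ is valid,
\begin{align}
\E\varphi(Z_{t+1})\leq\alpha\E\varphi(Z_t)+c2^{-t/\mu}
\end{align}
and therefore $\E\varphi(Z_t)\leq c2^{-t/\mu}$ for every BMS channel.

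Let $T$ be the first time with $Z_T\in[\delta,1-\delta]$. Then $\E[\varphi(Z_t);T\geq t]\leq\alpha^t\varphi(Z_0)$, so that $\Pr(T=t)\leq\delta^{-2/3}\alpha^t\varphi(Z_0)$. Restarting at time $T$ gives
\begin{align}
\E\varphi(Z_r)\leq\Bigl(\alpha^r+c\sum_{t<r}\alpha^t2^{-(r-t)/\mu}\Bigr)\varphi(Z_0)
\end{align}
which proves \eqref{eq:contract}.

\emph{Step 2: extra side information.} Suppose extra side information changes the posterior of a bit from $p$ to $p'$ and lowers its conditional entropy by $\Delta$. We have
\begin{align}
\bigl|\sqrt{p(1-p)}-\sqrt{p'(1-p')}\bigr|\leq\bigl|\sqrt p-\sqrt{p'}\bigr|+\bigl|\sqrt{1-p}-\sqrt{1-p'}\bigr|.
\end{align}
The squares of the two terms on the right sum to at most the Kullback-Leibler distance of $p'$ from $p$, whose mean is $\Delta$. Thus $Z$ changes by at most $3\sqrt\Delta$, and $\varphi(Z)$ by at most $3\Delta^{1/3}$. Now let the same extra information be given for all successive bits of a transform, and let its conditional entropy be at most $\xi$ per bit. By the chain rule and Jensen's inequality, the average of $\varphi(Z)$ changes by at most $3\xi^{1/3}$.

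\emph{Step 3: from level $b$ to level $b+r$.} Let $\Phi_b$ be the average over $j$ of $\varphi(Z(V_j|V^{j-1},O))$. Fix $r$ and let $K=2^r$. By regularity, there is a $t=\mathcal{O}(b)$ such that, from any start, the state after $t$ bits is within $2^{-b}$ of $\pi$ in total variation. Let $b$ be so large that $t<B$. We call the first $t$ bits of a block its margin and the rest its core.

Let $O_a^+$ consist of $O_a$, the input bits of the margin, the state after the margin, and the length of the output of the margin. Given $O_a$, it has entropy $\mathcal{O}(b)$. Likewise, $(O_1^+,\dotsc,O_K^+)$ determines the observation $O$ of the first block of level $b+r$, and given that observation it has entropy $\mathcal{O}(Kb)$. By Step 2, passing to these richer observations changes $\Phi_b$ and $\Phi_{b+r}$ by $\mathcal{O}((b/B)^{1/3})$.

With the richer observations, the margin bits only add a known vector to the transform. By (M), the margins carry no further information about the cores. All Bhattacharyya parameters are therefore unchanged if we set the margin bits to zero in the transform and observe only the output and the two boundary states of each core.

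Given their boundary states, the $K$ cores are independent. By the choice of $t$, the joint PMF of these states is within $K2^{-b}$ in total variation of the PMF they would have for independent cores. Replacing the cores by independent copies thus leaves all posteriors unchanged and changes each Bhattacharyya parameter by at most $K2^{-b}$. For independent copies, \eqref{eq:outer} shows that the bits of level $b+r$ arise from those of level $b$ by $r$ ordinary polarization steps, so \eqref{eq:contract} applies. We obtain
\begin{align}
\Phi_{b+r}\leq c_02^{-r/\mu}\Phi_b+c\,(b2^{-b})^{1/3}
\end{align}
where $c$ depends on $r$. Choose $r$ with $c_0\leq2^{\eta r-1}$. Since $1/3>1/\mu$, the numbers $\Phi'_b=\Phi_b2^{b(1/\mu-\eta)}$ satisfy $\Phi'_{b+r}\leq\Phi'_b/2+c$ for large $b$. They are thus bounded, that is, $\Phi_b\leq cB^{\eta-1/\mu}$.

\emph{Step 4: counting.} If $H_b(j)>\epsilon$, the corresponding $Z$ exceeds $\epsilon$, and $1-H_b(j)\leq2(1-Z)\leq2\varphi(Z)/\epsilon$. By \eqref{eq:mean}, the fraction of indices with $H_b(j)\leq\epsilon$ is at least $\rate-2\Phi_b/\epsilon$.
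\end{IEEEproof}

\subsection{Unknown Block Boundaries}
\label{app:unknown}

Let $\nu$ be the mean output length per input bit. It is positive because $\rate>0$. Let $d=\lceil2L/\nu\rceil$. Denote by $\tau_a$ the output length of the first $a$ blocks, with $\tau_a=0$ for $a\leq0$ and $\tau_a=|Y|$ for $a\geq M$. Relative to block $a$, a hypothesis $(s,q,q',s')$ is called
\begin{itemize}
\item \emph{near}, if $\tau_{a-1-d}\leq q$ and $q'\leq\tau_{a+d}$;
\item \emph{left}, if $q'\leq\tau_{a-1}$;
\item \emph{right}, if $q\geq\tau_a$.
\end{itemize}
These classes may overlap, and they are used only in the analysis. The next lemma shows that the errors of the mixture rule are rare and do not cluster.

\begin{lemma}\label{lem:unknown}
There are constants $c,\kappa>0$ such that the following holds for all large $N$, all levels $b$, and all $\epsilon\in(0,1)$. For all but $cn/\epsilon$ of the indices $j$ with $H_b(j)\leq\epsilon$, there is a random set $E_j$ of blocks with two properties.
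\begin{enumerate}
\item Let $a\notin E_j$, and let $\Theta$ be any set of hypotheses that contains all near ones. Then the mixture rule summed over $\Theta$ guesses $V_{a,j}$ correctly, and every $\theta\in\Theta$ that maximizes $\lambda_\theta(V_a^{j-1})$ is near.
\item Every nonempty set $F$ of blocks satisfies
\begin{align}
\Pr\bigl(|F\cap E_j|\geq|F|/2\bigr)\leq(c\epsilon^\kappa)^{|F|}.\label{eq:sparse}
\end{align}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $B<1/\epsilon$, all indices may be excepted. We therefore assume $1/N\leq1/B\leq\epsilon$. For large $N$ there are at most $N^3$ hypotheses. The score of the empty word $\varnothing$ is one, and
\begin{align}
\lambda_\theta(v0)+\lambda_\theta(v1)=2\lambda_\theta(v).\label{eq:martingale}
\end{align}
In particular, each score has mean one over a uniformly random word of a given length.

\emph{Near hypotheses.} For block $a$, define
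\begin{align}
\Lambda(v)=N^8+\sum_{\theta\text{ near}}\lambda_\theta(v),\qquad
Q_j=\frac{\Lambda(V_a^j)}{2\Lambda(V_a^{j-1})}.
\end{align}
By \eqref{eq:martingale}, $Q_j$ is the probability given to the true bit $V_{a,j}$ by a predictor that sees $V_a^{j-1}$, $O_a$, and the outputs of the other blocks. By (M), those outputs are independent of $V_a$ given $O_a$. Hence
\begin{align}
\E[-\log Q_j]=H_b(j)+\Delta_j\quad\text{with }\Delta_j\geq0.
\end{align}
We bound the excess terms $\Delta_j$ as in universal prediction \cite{MF}. The true hypothesis is near, so $\Lambda(V_a)\geq2^B\Pr(V_a|O_a)$, and
\begin{align}
\sum_{j=1}^B-\log Q_j=B+\log\Lambda(\varnothing)-\log\Lambda(V_a)\leq9n-\log\Pr(V_a|O_a).
\end{align}
Taking expectations gives $\sum_j\Delta_j\leq9n$. By stationarity, $\Delta_j$ depends on $a$ only through how many of its $d$ neighbors on each side exist. There are at most $(d+1)^2$ such cases. We except the at most $9n(d+1)^2/\epsilon$ indices that have $\Delta_j>\epsilon$ in some case, and fix a remaining $j$ with $H_b(j)\leq\epsilon$. By Markov's inequality, $\Pr(Q_j\leq3/4)\leq5\epsilon$ for every block.

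\emph{Three kinds of failure.} Block $a$ has a \emph{local failure} if $Q_j\leq3/4$, or if on one of its sides there are at least $d$ blocks and the $d$ closest ones emit fewer than $LB$ symbols in total. This total has mean at least $2LB$. Its variance is $\mathcal{O}(B)$, because correlations in a regular channel decay exponentially. By Chebyshev's inequality, a local failure has probability at most $5\epsilon+c/B\leq c\epsilon$. It depends only on the blocks $a-d,\dotsc,a+d$. Any set $A$ of blocks contains at least $|A|/(2d+1)$ blocks for which these ranges are disjoint. By (M),
\begin{align}
\Pr(\text{all blocks in $A$ fail in this way})\leq(c\epsilon)^{|A|/(2d+1)}.\label{eq:kind}
\end{align}

Block $a$ has a \emph{left failure} if $\sum_{\theta\text{ left}}\lambda_\theta(V_a^{j-1})>N^4$. The values $o(\theta)$ of the left hypotheses are determined by the blocks before $a$. Given those blocks, $V_a$ is uniform, so the sum has conditional mean at most $N^3$ and the failure has conditional probability at most $1/N$. The failure is determined by the blocks up to $a$. Conditioning from left to right shows that all blocks in $A$ have a left failure with probability at most $N^{-|A|}$.

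A \emph{right failure} is defined in the same way with the right hypotheses. Given the blocks after $a$, the PMF of $V_a$ is at most $\psi$ times the uniform one. Conditioning from right to left gives the bound $(\psi/N)^{|A|}$. Thus \eqref{eq:kind} holds for each of the three kinds.

Let $E_j$ be the set of blocks with a failure of any kind. If it contains half of $F$, then one kind of failure occurs on a subset of $F$ of size at least $|F|/6$. There are at most $3\cdot2^{|F|}$ choices of kind and subset. Hence \eqref{eq:sparse} holds with $\kappa=1/(12d+6)$.

\emph{Blocks without failure.} Let $a\notin E_j$, and write $v=V_a^{j-1}$, $x=V_{a,j}$, and $\bar x=1-x$. A hypothesis that is neither left nor right has $q>\tau_{a-1}-LB$ and $q'<\tau_a+LB$. Since there is no local failure, it is near. By \eqref{eq:martingale}, the hypotheses that are not near therefore contribute at most $4N^4$ to the total score of $v\bar x$. On the other hand, $Q_j>3/4$ means $\Lambda(vx)>3\Lambda(v\bar x)$, so
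\begin{align}
\sum_{\theta\text{ near}}\lambda_\theta(vx)>\sum_{\theta\text{ near}}\lambda_\theta(v\bar x)+2N^8.\label{eq:margin}
\end{align}
The mixture rule thus chooses $x$. By \eqref{eq:martingale} and \eqref{eq:margin}, the near scores of $v$ sum to more than $N^8$, so one of them exceeds $N^5$. Every other hypothesis has $\lambda_\theta(v)\leq N^4$. This proves the first property.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Write $i-1$ in binary as $\sigma_1\dotsm\sigma_n$, most significant digit first. The \emph{ancestor} of $i$ at level $b$ is the index $j$ for which $j-1$ has the digits $\sigma_1\dotsm\sigma_b$. By \eqref{eq:transform}, $U^{i-1}$ determines all bits before the ancestor in every block of every level. Let $f_0(z)=2z$ and $f_1(z)=z^2$. The next lemma is the analysis of min-sum decoding on a tree from \cite{Wiberg}. It needs no independence.

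\begin{lemma}\label{lem:minsum}
Let $j$ be the ancestor of $i$ at level $b$. There is a rule that decides $U_i$ from $U^{i-1}$ and from guesses of $V_{1,j},\dotsc,V_{M,j}$, and there is a family $\mathcal{F}$ of nonempty sets of blocks with
\begin{align}
\sum_{F\in\mathcal{F}}z^{|F|}=f_{\sigma_n}\circ\dotsb\circ f_{\sigma_{b+1}}(z)\label{eq:enumerator}
\end{align}
such that the decision is correct unless at least half of the guesses in some $F\in\mathcal{F}$ are wrong.
\end{lemma}
\begin{IEEEproof}
The blocks of the levels $b,\dotsc,n$ form a binary tree. The bit of a node is the bit of its transform at the ancestor of $i$. We give each node a real belief and a family of sets. Leaf $a$ has belief $+1$ if its guess is $0$ and $-1$ otherwise, and it has the family $\{\{a\}\}$.

Consider a node of level $l$ whose first and second child have beliefs $g'$ and $g''$. If $\sigma_l=0$, its belief is $\operatorname{sgn}(g'g'')\min\{|g'|,|g''|\}$, and its family is the union of the two families. If $\sigma_l=1$, the modulo two sum $u$ of the children's bits is known. The belief is then $(-1)^ug'+g''$, and the family consists of all unions of one set from each child. This gives \eqref{eq:enumerator}. The \emph{min-sum rule} decides by the sign of the belief at the root.

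Multiply each belief by $-1$ if the true bit of its node is $1$. After this change, the belief of a node is at least the minimum of those of its children if $\sigma_l=0$, and equal to their sum if $\sigma_l=1$. By induction, the belief at the root is at least the minimum over $F\in\mathcal{F}$ of the number of correct guesses in $F$ minus the number of wrong ones. If this minimum is positive, the decision is correct.
\end{IEEEproof}

Fix a small $\eta>0$ and set $\epsilon=N^{-2\eta/\kappa}$. For large $N$, the right side of \eqref{eq:sparse} is at most $N^{-\eta|F|}$. Call an index of level $b$ \emph{good} if it has $H_b(j)\leq\epsilon$ and is not excepted in Lemma~\ref{lem:unknown}. By Lemmas~\ref{lem:known} and~\ref{lem:unknown}, the fraction of good indices is at least
\begin{align}
\rate-cnN^{\eta+2\eta/\kappa}2^{-b/\mu}.\label{eq:good}
\end{align}
If the ancestor of $i$ at level $b$ is good, we apply the mixture rule over all hypotheses and then the min-sum rule. The union bound over $\mathcal{F}$ gives
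\begin{align}
P_e(i)\leq f_{\sigma_n}\circ\dotsb\circ f_{\sigma_{b+1}}(N^{-\eta}).\label{eq:pe}
\end{align}

Since $P_e(i)$ refers to the optimal guess, we may use a different level $b$ for each $i$. We take the highest level that leaves enough steps to reach the target. Read the digits of $i$ backwards and define
\begin{align}
e_0=N^\beta,\qquad
e_{r+1}=\begin{cases}e_r+1,&\text{if }\sigma_{n-r}=0\\ e_r/2,&\text{if }\sigma_{n-r}=1.\end{cases}\label{eq:backward}
\end{align}
For $b=n-r$, the increasing function in \eqref{eq:pe} maps $2^{-e_r}$ to $2^{-N^\beta}$. Let $R$ be the first $r\leq n$ with $e_r\leq\eta n$, and let $R=\infty$ if there is none. For large $N$ we have $R\geq1$. If $R\leq n$ and the ancestor at level $n-R$ is good, then $P_e(i)\leq2^{-N^\beta}$.

Now let $i$ be uniformly random. Suppose $R>r$, and let $P$ be the number of ones among the last $r$ digits. Each zero among these digits multiplies the current value in \eqref{eq:backward} by at most $1+1/(\eta n)$. Hence
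\begin{align}
\eta n<e_r\leq\exp(1/\eta)\,N^\beta2^{-P}
\end{align}
and therefore $P\leq\beta n$ for large $N$. For $r\geq2\beta n$, this has probability at most $2^{-r(1-h_2(\beta n/r))}$. For smaller $r$, we bound the probability by one and use \eqref{eq:rhobounds}. By \eqref{eq:rho},
\begin{align}
\Pr(R>r)\,2^{-(n-r)/\mu}\leq N^{-\rho^*(\beta)},\qquad0\leq r\leq n.\label{eq:tail}
\end{align}
The event $R=r$ depends only on the last $r$ digits, so it is independent of the ancestor at level $n-r$. Also $\Pr(R=r)\leq\Pr(R>r-1)$. By \eqref{eq:good} and \eqref{eq:tail}, the fraction of indices with $P_e(i)\leq2^{-N^\beta}$ is at least
\begin{align}
\sum_{r=1}^n\Pr(R=r)\bigl(\rate-cnN^{\eta+2\eta/\kappa}2^{-(n-r)/\mu}\bigr)
\geq\rate-cn^2N^{\eta+2\eta/\kappa-\rho^*(\beta)}.
\end{align}
Choosing $\eta$ with $\eta+2\eta/\kappa<\rho^*(\beta)-\rho$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:fast}}
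\label{app:fast}

We may assume that $\delta$ is so small that $\beta_1=\beta+\delta/7$ is less than $(1-\delta/7)/2$. Let $b=\lfloor\delta n/7\rfloor$ and $D=\lceil N^{\beta_1}\rceil$. Choose $\eta>0$ with $\eta+2\eta/\kappa<\delta/(7\mu)$, and define good indices as in Appendix~\ref{app:main}. Run the recursion \eqref{eq:backward} from $e_0=N^{\beta_1}$. Let $\mathcal{A}$ consist of the indices that have a good ancestor at level $b$ and satisfy $e_{n-b}\leq\eta n$.

\emph{Rate.} Let $P$ be the number of ones and $J$ the length of the longest run of zeros among the last $n-b$ digits. In \eqref{eq:backward}, different runs of zeros are halved a different number of times, so $e_{n-b}\leq N^{\beta_1}2^{-P}+2J$. For a uniformly random index, $\Pr(P<\beta_1n)=N^{-\Omega(1)}$ by Hoeffding's inequality, and $\Pr(J\geq\eta n/4)\leq nN^{-\eta/4}$. Outside these events, $e_{n-b}\leq\eta n$ for large $N$. Together with \eqref{eq:good}, this gives $|\mathcal{A}|\geq(\rate-N^{-\rho})N$ for some $\rho>0$.

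\emph{Error probability.} It suffices to bound the probability of a first wrong decision, so we assume that all earlier bits are correct. If $j$ is not good, all bits in \eqref{eq:outer} are frozen. Let $j$ be good, and suppose that fewer than half of any $D$ consecutive blocks lie in $E_j$. By \eqref{eq:sparse}, this holds for all good $j$ except with probability $N\cdot N^{-\eta D}\leq N2^{-D}$.

We show by induction on $a$ that the set $\Theta$ in Algorithm~\ref{alg:mix} contains all near hypotheses. For $a\leq D$, this follows from $\tau_{a+d}\leq(D+d)LB$. For $a>D$, Lemma~\ref{lem:unknown} shows that more than half of $\hat q_{a-D},\dotsc,\hat q_{a-1}$ lie in the interval $[\tau_{a-D-1-d},\tau_{a+d}]$. So does their median, and so does the position $q$ of every hypothesis near block $a$. The interval has length at most $(D+2d+1)LB$, which completes the induction.

All guesses outside $E_j$ are therefore correct. By Lemma~\ref{lem:minsum}, the decision on $U_i$ can then be wrong only if $E_j$ contains half of some $F\in\mathcal{F}$. For $i\in\mathcal{A}$, this has probability at most $2^{-N^{\beta_1}}$, as in \eqref{eq:pe}. For any initial state, the total error probability is at most $2\psi N2^{-N^{\beta_1}}\leq2^{-N^\beta}$.

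\emph{Complexity.} There are $N$ pairs $(a,j)$, and each uses $\mathcal{O}(DB^2)$ hypotheses. A score costs $\mathcal{O}(B^4)$ operations, by the recursion in the proof of Proposition~\ref{prop:sc} applied to one block. A median costs $\mathcal{O}(D)$. The min-sum decisions follow the usual SC schedule and cost $\mathcal{O}(M\log M)$ for each $j$. The total is $\mathcal{O}(NDB^6)=\mathcal{O}(N^{1+\beta+\delta})$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KP}
F.~R. Kschischang and S.~Pasupathy, ``Optimal nonuniform signaling for Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

\bibitem{BM}
G.~B\"ocherer and R.~Mathar, ``Matching dyadic distributions to channels,'' in \emph{Proc. Data Compression Conf.}, 2011, arXiv:1009.3751.

\bibitem{Cho}
J.~Cho, ``Prefix-free code distribution matching for probabilistic constellation shaping,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~2, 2020, arXiv:1810.02411.

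\bibitem{BM2}
G.~B\"ocherer and R.~Mathar, ``Operating LDPC codes with zero shaping gap,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.

\bibitem{PAS}
G.~B\"ocherer, F.~Steiner, and P.~Schulte, ``Bandwidth efficient and rate-matched low-density parity-check coded modulation,'' \emph{IEEE Trans. Commun.}, vol.~63, no.~12, 2015.

\bibitem{CCDM}
P.~Schulte and G.~B\"ocherer, ``Constant composition distribution matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, 2016.

\bibitem{HY}
J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{MHU2}
M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``How to achieve the capacity of asymmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018, arXiv:1406.7373.

\bibitem{Arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

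\bibitem{AT}
E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{MHU}
M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{WD}
H.-P. Wang and I.~Duursma, ``Polar code moderate deviation: Recovering the scaling exponent,'' 2018, arXiv:1806.02405.

\bibitem{ST}
E.~\c{S}a\c{s}o\u{g}lu and I.~Tal, ``Polar coding for processes with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{ShT}
B.~Shuval and I.~Tal, ``Fast polarization for processes with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{GNS}
V.~Guruswami, P.~Nakkiran, and M.~Sudan, ``Algorithmic polarization for hidden Markov models,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2019.

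\bibitem{TPFV}
I.~Tal, H.~D. Pfister, A.~Fazeli, and A.~Vardy, ``Polar codes for the deletion channel: Weak and strong polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.

\bibitem{PT}
H.~D. Pfister and I.~Tal, ``Polar codes for channels with insertions, deletions, and substitutions,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.

\bibitem{ArT}
D.~Arava and I.~Tal, ``Stronger polarization for the deletion channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023.

\bibitem{PLW}
F.~Pernice, R.~Li, and M.~Wootters, ``Efficient capacity-achieving codes for general repeat channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022.

\bibitem{DM}
M.~C. Davey and D.~J.~C. MacKay, ``Reliable communication over channels with insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{Dobrushin}
R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, no.~4, 1967.

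\bibitem{MF}
N.~Merhav and M.~Feder, ``Universal prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, 1998.

\bibitem{Wiberg}
N.~Wiberg, ``Codes and decoding on general graphs,'' Ph.D. dissertation, Link\"oping University, 1996.

\end{thebibliography}

\end{document}
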